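# Provable Separation of Splitting Criteria in Multiway Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision trees are usually grown greedily, so it matters whether the splitting criterion affects how quickly the error falls. Under the weak hypothesis assumption, Kearns and Mansour proved size bounds for reaching error $\varepsilon$ that are exponential for the Gini index, quasi-polynomial for entropy, and polynomial for a square-root criterion. The first two are upper bounds only, which leaves open whether the criteria really differ. We settle this question for tests with up to $K\ge3$ outcomes, as arise with categorical attributes. With weak advantage $\gamma$, the worst-case number of splits is $(K-1)^{(1+o(1))\Lambda}$, where
$$\Lambda=\frac{1-4\gamma^2}{16\gamma^2\varepsilon}\ \text{ for Gini},\qquad \Lambda=\frac{\ln^2(1/\varepsilon)}{4\gamma\ln\frac{1+2\gamma}{1-2\gamma}}\ \text{ for entropy}.$$
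The worst-case depth is $(1+o(1))\Lambda$, even for binary tests. We also find the exact depth exponent of every strictly concave criterion, characterize the criteria that give polynomial size when $K\ge4$, and show that only the square-root criterion has the optimal depth exponent for every $\gamma$. The analysis treats each split as a source of differential sampling bias and follows that bias through the tree.

## Introduction

Decision trees are widely used for tabular data, both as interpretable models and inside ensembles. Standard algorithms grow them from the top down, choosing each test to maximize the decrease in a **splitting criterion**. The usual criteria are the Gini index (Breiman et al. 1984) and entropy (Quinlan 1986). When attributes are categorical, algorithms such as ID3 create one branch per value, so the tests are **multiway**.

Kearns and Mansour (1999) showed that top-down induction is a boosting algorithm. If some test always has advantage $\gamma$ over random guessing, error $\varepsilon$ is reached within
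$$(1/\varepsilon)^{O(1/(\gamma^2\varepsilon^2))},\qquad (1/\varepsilon)^{O(\log(1/\varepsilon)/\gamma^2)},\qquad (1/\varepsilon)^{O(1/\gamma^2)}$$
splits for Gini, entropy, and the criterion $\sqrt{q(1-q)}$, respectively. They considered binary tests, and their argument extends to any fixed number of outcomes with different constants. Later work ranks criteria by these bounds. However, to our knowledge, no matching lower bounds have been published for Gini or entropy, so the ranking could reflect the analysis rather than the algorithms.

In this paper, we resolve the multiway case and phrase the analysis in terms of **differential sampling bias**, which multiplies the odds of a positive label within a subgroup by a factor $\Delta$. Ravishankar et al. (2023) studied this bias in fairness auditing. Their key idea is to express a subgroup's score explicitly in terms of $\Delta$, and then convert a threshold on the score into a threshold on the bias. A similar conversion arises in trees, where each child is a subgroup whose odds are a multiple of its parent's. The weak hypothesis assumption gives a threshold on the score of a greedy split. This forces a minimum bias in one of its children, which limits how fast the tree can branch.

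In our **problem setup**, an adversary chooses a distribution, a target, and a set of tests with at most $K$ outcomes, subject to the weak hypothesis assumption. The tree is then grown greedily from exact probabilities. Our **contributions** are:

1. We determine the exact depth exponent of every strictly concave criterion when $K\ge3$.
2. We give a necessary and sufficient condition for polynomial size when $K\ge4$.
3. We prove that, up to scaling, the square-root criterion alone has the optimal depth exponent for all $\gamma$.
4. For Gini, entropy, and a family containing both, we determine the worst-case depth ($K\ge2$) and logarithm of the size ($K\ge3$), including leading constants, for every $\gamma$.
5. We give an instance with 95 attributes on which Gini has error above 1% after $2^{88}$ splits, while the square-root criterion is exact within 31 splits.

## Related Work

**Boosting guarantees for top-down induction:** The closest work is Kearns and Mansour (1999). We use their model, their square-root potential, and their method of deriving a recursion for the impurity. Dietterich, Kearns, and Mansour (1996) compare the three criteria experimentally. The analysis has been extended to multiple classes (Choromanska, Choromanski, and Bojarski 2016), privacy (Nock and Henecka 2020; Wang, Dick, and Balcan 2020), noise (Blanc et al. 2022), and further losses (Nock, Amid, and Warmuth 2023). These guarantees do not show that Gini or entropy can be as slow as their bounds allow.

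**Multiway tests and lower bounds:** Mansour and McAllester (1999) prove a boosting guarantee for multiway trees when a split must improve the criterion in proportion to the logarithm of its number of branches. Kearns and Mansour show that their polynomial bound is optimal in form, but that lower bound applies to all trees and does not separate criteria. Nock and Nielsen (2004) rank criteria from a worst-case computational viewpoint. Blanc, Lange, and Tan (2020) prove lower bounds for a top-down heuristic in terms of the smallest tree for the target. Our bounds instead match in $\gamma$ and $\varepsilon$ for a given criterion.

**Sampling bias and class reweighting:** Definition 1 comes from Ravishankar et al. (2023), who also pass between scores and biases but do not consider boosting. Drummond and Holte (2000) and Elkan (2001) show that the square-root criterion is insensitive to class reweighting. We also use the minimax view of weak learning (Freund and Schapire 1996), majority targets (Freund 1995), and an elementary case of the comparison of experiments (Blackwell 1953).

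## Preliminaries

### Notations

An **instance** consists of a finite domain $\mathcal X$, a distribution $\mathbb P$ on it, a label $Y=f(x)\in\{0,1\}$, and a finite set $\mathcal H$ of tests, each taking at most $K$ values. For a **subgroup** $S\subseteq\mathcal X$ of positive mass, write
$$u=\mathbb P(S,Y=1),\qquad v=\mathbb P(S,Y=0),\qquad w=u+v,\qquad q=u/w.$$
We call $q$ the rate of $S$, and call $S$ **pure** if $uv=0$. Each node of a tree is a subgroup, and children of zero mass are discarded. Leaves predict their majority label, so $\mathrm{err}(T)=\sum_{\text{leaves}}\min(u,v)$. Splitting never increases this error.

Throughout, the criterion, $\gamma\in(0,1/2)$, and $K$ are fixed. We write $A\sim B$ when $A/B\to1$.

### Top-Down Induction

For a concave criterion $G$ with $G(0)=G(1)=0$, the **impurity** of a subgroup is
$$\Phi(S)=\Phi(u,v)=(u+v)\,G\!\left(\frac u{u+v}\right),\qquad \Phi(0,0)=0.$$
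The function $\Phi$ is concave and homogeneous of degree one, hence superadditive. The impurity $\Phi(T)$ of a tree is the sum over its leaves, and is at most $G_{\max}=\max G$. Concavity gives
$$\mathrm{err}(T)\le\frac{\Phi(T)}{2G(1/2)}.\tag{1}$$
The Gini index is $G(q)=q(1-q)$, and entropy is $G(q)=-q\ln q-(1-q)\ln(1-q)$.

A test $h$ dividing $S$ into children $S_j$ has **score**
$$F(S,h)=\Phi(S)-\sum_j\Phi(S_j).$$
A tree is **greedy** if only impure nodes are split, each by a test of maximum score at that node. It is **complete to depth $d$** if no node is deeper than $d$ and all leaves of depth less than $d$ are pure. The algorithm **TopDown** repeatedly makes the highest-scoring split among all impure leaves, stopping if every leaf is pure. Our upper and lower bounds hold however ties are broken.

## Differential Sampling Bias

**Definition 1.** Injecting *differential sampling bias* $\Delta>0$ into a subgroup multiplies the weight of its positive examples by $\Delta$, relative to its negative examples. Its rate changes from $q$ to
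$$\tau_\Delta(q)=\frac{\Delta q}{\Delta q+1-q}.$$

This bias enters in two ways. Let a split of $S$ send fractions $a_j$ of the positives and $b_j$ of the negatives to child $j$. First, injecting bias into $S$ leaves every $a_j$ and $b_j$ unchanged. Second, child $j$ has rate $\tau_{a_j/b_j}(q)$. We therefore call $a_j/b_j\in[0,\infty]$ the **bias of the child**.

Put $p=\frac12+\gamma$, $\bar p=\frac12-\gamma$, and $\Delta_\gamma=p/\bar p$. The **reference split** agrees with the label with probability $p$ in each class. Its children have biases $\Delta_\gamma$ and $1/\Delta_\gamma$, and its score is $w\,g(q)$, where
$$g(q)=G(q)-\Phi\big(pq,\ \bar p(1-q)\big)-\Phi\big(\bar pq,\ p(1-q)\big).\tag{2}$$
If $G$ is continuous and strictly concave, then $g$ is continuous and $0<g<G$ on $(0,1)$.

## Theoretical Results

We prove four theorems. **Theorem 1** identifies the criteria that boost at a polynomial rate, and **Theorem 2** identifies the best one. **Theorems 3 and 4** give the depth and size for Gini, entropy, and related criteria.

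All four use **two assumptions**:

- **(A1)** *Weak hypotheses.* For every distribution on $\mathcal X$, some test in $\mathcal H$, with some $0/1$ labelling of its outcomes, predicts $f$ with error at most $1/2-\gamma$.
- **(A2)** *Concavity.* $G$ is continuous and strictly concave on $[0,1]$, with $G(0)=G(1)=0$.

Let $d^*(\varepsilon)$ be the least $d$ such that, on every instance satisfying (A1), every greedy tree complete to depth $d$ has error at most $\varepsilon$. Let $t^*(\varepsilon)$ be the least number of splits after which TopDown has error at most $\varepsilon$ on every such instance. Define
$$\rho=\inf_{0<q<1}\frac{g(q)}{G(q)},\qquad \kappa=\frac1{\ln\frac1{1-\rho}},$$
with $\kappa=\infty$ if $\rho=0$.

**Theorem 1.** *Assume (A1)–(A2). If $K\ge3$, then*
$$\lim_{\varepsilon\to0}\frac{d^*(\varepsilon)}{\ln(1/\varepsilon)}=\kappa.$$
*If $K\ge4$, then*
$$\kappa\ln(K-2)\le\liminf_{\varepsilon\to0}\frac{\ln t^*(\varepsilon)}{\ln(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{\ln t^*(\varepsilon)}{\ln(1/\varepsilon)}\le\kappa\ln K.$$
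*In particular, for $K\ge4$, $t^*(\varepsilon)$ is polynomial in $1/\varepsilon$ if and only if $\rho>0$.*

A constant relative decrease in impurity is the sufficient condition behind the polynomial bound of Kearns and Mansour. Theorem 1 shows that it is also necessary. We next optimize over the criterion.

**Theorem 2.** *Every criterion satisfying (A2) has*
$$\kappa\ge\frac2{\ln\frac1{1-4\gamma^2}}.$$
*Equality holds for all $\gamma\in(0,1/2)$ if and only if $G$ is a positive multiple of $\sqrt{q(1-q)}$.*

To obtain exact rates when $\rho=0$, we add one assumption:

- **(A3)** *Regularity.* $G(q)=G(1-q)$, $G$ is twice continuously differentiable on $(0,1)$, and $-G''(q)\sim c\,q^{r-2}$ as $q\to0$, for some $c,r>0$.

Gini has $r=c=2$, and entropy has $r=c=1$. Lemma 3 in the Technical Appendix shows that $\rho>0$ exactly when $r<1$, so entropy is the borderline case. It also shows that $g(q)\sim Cq^r$, where
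$$C=c\,\big[\bar p\,\varphi(\Delta_\gamma)+p\,\varphi(1/\Delta_\gamma)\big],\qquad \varphi(x)=\int_1^x(x-y)\,y^{r-2}\,dy.$$
For $r\ge1$, define
$$\Lambda(\varepsilon)=\frac{G'(0)}{(r-1)\,C\,\varepsilon^{r-1}}\quad(r>1),\qquad\qquad \Lambda(\varepsilon)=\frac{c\,\ln^2(1/\varepsilon)}{2C}\quad(r=1).\tag{3}$$
For Gini, $G'(0)=1$ and $C=16\gamma^2/(1-4\gamma^2)$. For entropy, $C=2\gamma\ln\Delta_\gamma$. These give the formulas in the abstract.

**Theorem 3.** *Assume (A1)–(A3), with $r\ge1$ and $K\ge2$. As $\varepsilon\to0$,*
$$d^*(\varepsilon)\sim\Lambda(\varepsilon).$$

**Theorem 4.** *Assume (A1)–(A3), with $r\ge1$ and $K\ge3$. As $\varepsilon\to0$,*
$$\ln t^*(\varepsilon)\sim\ln(K-1)\,\Lambda(\varepsilon).$$
*The lower bound holds for every order of splitting the leaves.*

The hard instances contain tests that isolate a few positives in one branch and scatter all other examples among $K-1$ branches. Gini and entropy reward the pure branch enough to prefer these tests to the weak hypotheses.

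For the upper bound, every greedy split has a child with bias outside $(1/\Delta_\gamma,\Delta_\gamma)$. Paths that enter more than a constant times $\ln(1/\varepsilon)$ such children carry negligible error. This is why the base is $K-1$ rather than $K$. Full proofs are in the Technical Appendix.

## Worked Examples

The separation already appears at ordinary parameter values. The following examples are exact applications of Lemma 2, rather than simulations.

Let $\mathbb P(Y=1)=0.05$. There are five binary attributes, of which a uniformly random three agree with $Y$ and the other two disagree. Thus $Y$ is their majority, and (A1) holds with $\gamma=0.1$. There are also $d$ ternary attributes, independent of each other and of the binary attributes given $Y$. Each takes a special value with probability $\alpha$ on positives and never on negatives, and is otherwise a fair coin.

At an impure node reached through ternary attributes, $q\le0.05$. By concavity of $\Phi$, an unused ternary attribute has score per unit mass at least $\alpha q\,[G(q)+(1-q)G'(q)]$.

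**Gini.** This bound equals $\alpha q(1-q)^2$, whereas (2) gives $g(q)\le q^2(1-q)^2/6$. So the ternary attributes win when $\alpha=0.01$. For $d=90$, we have $0.05\cdot0.99^{90}>0.02$, and Lemma 2 gives error above 1% after $2^{88}$ splits.

**Entropy.** The bound equals $\alpha q\ln(1/q)$. Here $g(q)$ is a mutual information, and is at most $q\,\mathrm{KL}(0.6\,\|\,0.4)<0.082\,q$. So the ternary attributes win when $\alpha=0.03$. For $d=30$, we have $0.05\cdot0.97^{30}>0.02$, giving error above 1% after $2^{28}$ splits.

**Square root.** On either instance, a ternary attribute removes a fraction $1-\sqrt{1-\alpha}<0.016$ of a node's impurity. By Lemma 1, some test removes at least $1-\sqrt{0.96}>0.02$. Only the five binary attributes are therefore used, and the tree is exact within 31 splits.

## Conclusion

With multiway tests, the exponential, quasi-polynomial, and polynomial regimes of Kearns and Mansour are properties of the algorithms themselves. Tracking the differential sampling bias of each child gives the leading constants for Gini and entropy, and singles out the square-root criterion.

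Three cases lie outside our exact results. For $K=2$, we determine the depth, but the proof of Theorem 4 gives only $\ln t^*=o(\Lambda)$ for the size. For $K=3$, our characterization of polynomial size requires (A3). When $\rho>0$ and $K\ge4$, we locate the size exponent only between $\kappa\ln(K-2)$ and $\kappa\ln K$.

## Technical Appendix

### Derivation of the Score Threshold

Kearns and Mansour apply (A1) to the balanced distribution at a leaf. To get the exact threshold, we apply it under every amount of differential sampling bias.

**Lemma 1.** *Under (A1)–(A2), every impure subgroup $S$ satisfies $\max_{h\in\mathcal H}F(S,h)\ge w\,g(q)$.*

*Proof.* Consider the finitely many binary tests obtained by labelling the outcomes of tests in $\mathcal H$. By superadditivity, each scores no more than the test it came from. Describe such a test by the fractions $a$ of positives and $b$ of negatives in $S$ that it labels 1.

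Condition on $S$ and inject bias $\Delta$. The rate becomes $\pi=\tau_\Delta(q)$, and the pairs $(a,b)$ are unchanged. By (A1), some pair satisfies
$$\pi a+(1-\pi)(1-b)\ge p.$$
Varying $\Delta$ gives this for all $\pi\in(0,1)$, and finiteness extends it to $[0,1]$. By the minimax theorem, some convex combination $(a^*,b^*)$ of the pairs has $a^*\ge p$ and $b^*\le\bar p$.

The score of a pair is
$$\Gamma(a,b)=\Phi(u,v)-\Phi(au,bv)-\Phi\big((1-a)u,(1-b)v\big).$$
This function is convex and nonnegative, and vanishes at $(0,0)$ and $(1,1)$. With $\theta=2\gamma/(a^*-b^*)\le1$,
$$(p,\bar p)=\theta\,(a^*,b^*)+(\bar p-\theta b^*)\,(1,1)+\big(\bar p-\theta(1-a^*)\big)\,(0,0).$$
The coefficients are nonnegative and sum to one. Hence $w\,g(q)=\Gamma(p,\bar p)\le\Gamma(a^*,b^*)$. By convexity, one of the original pairs scores at least $\Gamma(a^*,b^*)$. ∎

### Construction of the Hard Instances

Fix $q_0\in(0,1)$, $d\ge1$, and $1>\alpha_1\ge\dots\ge\alpha_d>0$. We use two versions:

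- **One-sided:** $\beta_i=0$ for all $i$, and $J=K-1\ge1$.
- **Two-sided:** $\alpha_i=\beta_i=\alpha$ for all $i$, and $J=K-2\ge1$.

Put
$$U_n=q_0\prod_{i\le n}(1-\alpha_i),\qquad V_n=(1-q_0)\prod_{i\le n}(1-\beta_i),\qquad \mu=\min(U_d,V_d).$$

**Lemma 2.** *Assume (A2), and suppose that for $0\le n<d$,*
$$\Phi(U_n,V_n)-\Phi(U_{n+1},V_{n+1})>(U_n+V_n)\,g\!\left(\frac{U_n}{U_n+V_n}\right).\tag{4}$$
*Then there is an instance satisfying (A1) on which every greedy tree complete to depth $d$ has error $\mu$, and every greedy tree with $t$ splits has error at least $\mu(1-tJ^{1-d})$.*

*Proof.* Draw $Y$ with $\mathbb P(Y=1)=q_0$. Given $Y$, draw the following independently:

- A vector of $N$ binary **votes**, uniform among those with exactly $\lceil pN\rceil$ entries equal to $Y$.
- **Decoys** $D_1,\dots,D_d$. If $Y=1$, then $D_i=\oplus$ with probability $\alpha_i$. If $Y=0$, then $D_i=\ominus$ with probability $\beta_i$. Otherwise $D_i$ is uniform on $\{1,\dots,J\}$.

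The domain is the support of these attributes, and each attribute is a test with at most $K$ outcomes. The label is the majority vote. At every point, at least a fraction $p$ of the votes is correct. Averaging over the votes proves (A1) for every distribution.

At a node defined only by decoys, each vote acts as the reference split with $\lceil pN\rceil/N$ in place of $p$. Choose $N$ so that the finitely many strict inequalities (4) survive this replacement. Any large $N$ works by continuity, as does any $N$ for which $pN$ is an integer.

We claim that every impure node of depth $n\le d$ in a greedy tree is reached through $n$ distinct decoys with parameters $\alpha_1,\dots,\alpha_n$, and has masses $J^{-n}(U_n,V_n)$. This holds at the root. At such a node with $n<d$, a used decoy has score zero, while an unused $D_i$ has score
$$J^{-n}\Big[\Phi(U_n,V_n)-\Phi\big((1-\alpha_i)U_n,(1-\beta_i)V_n\big)\Big].$$
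In the two-sided version these scores are equal. In the one-sided version they increase strictly with $\alpha_i$, since strict concavity of $G$ makes $\Phi(u,v)$ strictly increasing in $u$ for $v>0$. The best decoy thus has parameter $\alpha_{n+1}$, and by (4) it beats every vote. Its $J$ impure children have the claimed masses, completing the induction.

A tree complete to depth $d$ therefore has $J^d$ impure leaves and error $\mu$.

For a tree with $t$ splits, assign weight $J^{-n}$ to each impure node of depth $n\le d$. The impure leaves of depth below $d$ and the impure nodes of depth $d$ together have weight one. There are at most $tJ$ nodes of the latter kind, so the former have weight at least $1-tJ^{1-d}$. Each such leaf has error $J^{-n}\min(U_n,V_n)\ge J^{-n}\mu$. ∎

### Proofs of Theorems 1 and 2

*Proof of Theorem 1.* **Lower bounds.** Fix $\alpha\in(\rho,1)$ and choose $q_0$ with $g(q_0)<\alpha G(q_0)$. In the two-sided construction, the rate stays at $q_0$ and the left side of (4) is $\alpha(U_n+V_n)G(q_0)$. So (4) holds.

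Let $d$ be the largest integer for which $\mu=\min(q_0,1-q_0)(1-\alpha)^d>2\varepsilon$. Then
$$d=\frac{\ln(1/\varepsilon)}{\ln\frac1{1-\alpha}}-O(1).$$
Lemma 2 gives $d^*(\varepsilon)>d$ and $t^*(\varepsilon)>\frac12(K-2)^{d-1}$. Let $\varepsilon\to0$ and then $\alpha\downarrow\rho$.

**Upper bounds.** We may assume $\rho>0$, and the argument works for all $K\ge2$. By Lemma 1, each greedy split removes at least a fraction $\rho$ of its node's impurity. A tree complete to depth $d$ thus has $\Phi(T)\le G_{\max}(1-\rho)^d$, and (1) gives the depth bound.

For the size, choose $s\in(0,1)$ with $s/(1-s)>\kappa\ln K$. Then $\eta=1-K^{1-s}(1-\rho)^s>0$. By concavity of $x^s$, every greedy split satisfies
$$\sum_j\Phi(S_j)^s\le K^{1-s}\Big(\sum_j\Phi(S_j)\Big)^s\le(1-\eta)\,\Phi(S)^s.$$
The sum of $\Phi(S)^s$ over the leaves starts at most $G_{\max}^s$. A split of score $F$ decreases it by at least $\eta\,\Phi(S)^s\ge\eta F^s$. So, unless TopDown has stopped with zero error, one of its first $t$ splits has score at most $\theta=G_{\max}(\eta t)^{-1/s}$.

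Just before that split, every leaf has $\rho\,\Phi(S)\le\theta$, because TopDown chooses the highest score. At that time,
$$\Phi(T)\le(\theta/\rho)^{1-s}\sum_{\text{leaves}}\Phi(S)^s=O\big(t^{-(1-s)/s}\big).$$
By (1), $t^*(\varepsilon)=O(\varepsilon^{-s/(1-s)})$. Let $s/(1-s)\downarrow\kappa\ln K$. ∎

*Proof of Theorem 2.* By homogeneity, $\Phi(u,v)=\sqrt{uv}\,R(u/v)$ for $u,v>0$, where $R$ is a positive function. With $z=q/(1-q)$, equation (2) becomes
$$1-\frac{g(q)}{G(q)}=\sqrt{1-4\gamma^2}\;\frac{R(\Delta_\gamma z)+R(z/\Delta_\gamma)}{2R(z)}.\tag{5}$$
Suppose $\rho\ge1-\sqrt{1-4\gamma^2}$. Then (5) shows that, for each $z$, the sequence $n\mapsto R(\Delta_\gamma^nz)$ is concave on $\mathbb Z$. A positive concave sequence on $\mathbb Z$ is constant. Hence $R(\Delta_\gamma z)=R(z)$ for all $z$, and (5) gives $\rho=1-\sqrt{1-4\gamma^2}$.

Thus $\rho\le1-\sqrt{1-4\gamma^2}$ always holds, which is the stated bound on $\kappa$. If equality holds for every $\gamma$, then $R(\Delta z)=R(z)$ for every $\Delta>1$, so $R$ is constant. Conversely, a constant $R$ gives equality by (5). ∎

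### Proof of Theorem 3 (and associated Lemma)

**Lemma 3.** *Under (A2)–(A3), $g(q)\sim Cq^r$ as $q\to0$, with $C>0$. Moreover:*

- *If $r>1$, then $0<G'(0)<\infty$, $G'(q)\to G'(0)$, and $G(q)\sim G'(0)\,q$.*
- *If $r=1$, then $G'(q)\sim c\ln(1/q)$ and $G(q)\sim c\,q\ln(1/q)$.*
- *If $r<1$, then $G(q)\sim c\,q^r/(r(1-r))$.*

*Consequently, $\rho>0$ if and only if $r<1$.*

*Proof.* Let the children of the reference split have rates $q_\pm$ and relative masses $m_\pm$. Their mean rate is $q$, so the linear terms in Taylor's formula cancel:
$$g(q)=\sum_\pm m_\pm\int_q^{q_\pm}(q_\pm-y)\,(-G''(y))\,dy.$$
As $q\to0$, we have $m_+\to\bar p$, $m_-\to p$, and $q_\pm/q\to\Delta_\gamma^{\pm1}$. Rescaling $y$ by $q$ and using (A3) gives $g(q)\sim Cq^r$. Since $\varphi(x)>0$ for $x\ne1$, we have $C>0$.

The three cases follow by integrating $-G''(q)\sim cq^{r-2}$ and using $G(0)=0$. Finally, $g/G$ is symmetric, positive, and continuous on $(0,1)$. Its limit at zero is positive exactly when $r<1$. ∎

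*Proof of Theorem 3.* Fix $\delta\in(0,1)$. Put $\sigma=G'(0)$ if $r>1$, and $\sigma=1$ if $r=1$.

**Lower bound.** For $z\in(0,1)$, define
$$\alpha(z)=\frac{1+\delta}{z\,|\Lambda'(z)|}=\begin{cases}(1+\delta)\,Cz^{r-1}/\sigma,&r>1,\\[2pt](1+\delta)\,C/\big(c\ln(1/z)\big),&r=1.\end{cases}$$
This function is increasing and tends to zero as $z\to0$. Write $z'=(1-\alpha(z))z$ and $q=z/(1+z)$. Concavity of $\Phi$ and Lemma 3 give, as $z\to0$,
$$\Phi(z,1)-\Phi(z',1)\ \ge\ \alpha(z)\,z\,\big[G(q)+(1-q)G'(q)\big]\ \sim\ (1+\delta)\,Cz^r,$$
whereas $(1+z)g(q)\sim Cz^r$. Also, since $|\Lambda'|$ is decreasing,
$$\Lambda(z')-\Lambda(z)\le(1+\delta)\frac{|\Lambda'(z')|}{|\Lambda'(z)|}\longrightarrow1+\delta.$$
We can therefore fix $z_0\le\delta$ such that, for all $0<z\le z_0$,
$$\alpha(z)<1,\qquad \Phi(z,1)-\Phi(z',1)>(1+z)\,g(q),\qquad \Lambda(z')-\Lambda(z)\le1+2\delta.\tag{6}$$

Use the one-sided construction with $q_0=z_0/(1+z_0)$, $\alpha_{n+1}=\alpha(z_n)$, and $z_{n+1}=(1-\alpha_{n+1})z_n$. The parameters $\alpha_n$ decrease, and $U_n/V_n=z_n$. Homogeneity and (6) give (4). For small $\varepsilon$, take
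$$d=\left\lfloor\frac{\Lambda\big((1+\delta)^3\varepsilon\big)-\Lambda(z_0)}{1+2\delta}\right\rfloor\sim\frac{\Lambda(\varepsilon)}{(1+2\delta)(1+\delta)^{3(r-1)}}.\tag{7}$$
By (6), $\Lambda(z_d)\le\Lambda((1+\delta)^3\varepsilon)$. Since $\Lambda$ is decreasing,
$$\mu=\frac{z_d}{1+z_0}\ge(1+\delta)^2\varepsilon.\tag{8}$$
Lemma 2 gives $d^*(\varepsilon)>d$. Letting $\varepsilon\to0$ and then $\delta\to0$ proves $\liminf d^*/\Lambda\ge1$.

**Upper bound.** On $[0,1/2]$, define
$$\psi(x)=C(x/\sigma)^r\quad(r>1),\qquad\qquad \psi(x)=\frac{Cx}{c\ln(1/x)}\quad(r=1).$$
In both cases $\psi$ is convex and increasing, with $\psi(0)=\psi'(0)=0$. By Lemma 3, $g(q)\sim\psi(G(q))$.

Let $\ell_x(y)=\psi(x)+\psi'(x)(y-x)$ be the tangent at $x$. We claim that there is $\bar x>0$ such that
$$g(q)\ge(1-\delta)\,\ell_x(G(q))\qquad\text{for all }q\in[0,1/2]\text{ and }x\in(0,\bar x].\tag{9}$$
For $q$ below some $q_1>0$, this follows from $g(q)\ge(1-\delta)\psi(G(q))$ and convexity. On $[q_1,1/2]$, the function $g$ has a positive minimum, while $\ell_x(G(q))\le\psi'(x)G_{\max}\to0$ as $x\to0$. This proves (9).

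Grow a greedy tree one complete level at a time. Let $Q_n$ be the value of $\min(q,1-q)$ at the leaf reached by a random example after $n$ levels. The error is $\mathbb E Q_n$, and by symmetry the impurity is $I_n=\mathbb E\,G(Q_n)$. While $I_n>0$, Lemma 1 and (9), with $x=\min(I_n,\bar x)$, give
$$I_n-I_{n+1}\ge\mathbb E\,g(Q_n)\ge(1-\delta)\,\psi\big(\min(I_n,\bar x)\big).\tag{10}$$
Define
$$\Psi(x)=\int_x^{G_{\max}}\frac{dy}{\psi(\min(y,\bar x))}.$$
Since $\psi$ is increasing, (10) shows that $\Psi(I_n)$ grows by at least $1-\delta$ per level. Put $x_\varepsilon=\sigma\varepsilon/(1+2\delta)$. Then $I_{n_0}\le x_\varepsilon$ for $n_0=\lceil\Psi(x_\varepsilon)/(1-\delta)\rceil$. Direct integration gives
$$\Psi(x_\varepsilon)\sim(1+2\delta)^{r-1}\Lambda(\varepsilon).$$

It remains to pass from impurity to error without losing a constant factor. By Lemma 3 and positivity of $g$, there is a constant $A>0$ such that
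$$\sigma q\le(1+\delta)G(q)+A\,g(q)\qquad\text{on }[0,1/2].$$
Let $L=\lceil A/\delta\rceil$. By the first inequality in (10), some $n$ with $n_0\le n<n_0+L$ has $\mathbb E\,g(Q_n)\le x_\varepsilon/L$. At that level,
$$\sigma\,\mathbb EQ_n\le(1+\delta)x_\varepsilon+\delta x_\varepsilon=\sigma\varepsilon.$$
Hence $d^*(\varepsilon)\le n_0+L$. The constants $\bar x$ and $L$ depend on neither the instance nor $\varepsilon$. Letting $\varepsilon\to0$ and then $\delta\to0$ proves $\limsup d^*/\Lambda\le1$. ∎

### Proof of Theorem 4 (and associated Lemma)

The next lemma converts the score threshold of Lemma 1 into a bias threshold that does not depend on the criterion.

**Lemma 4.** *Under (A1)–(A2), every greedy split has a child with bias outside $(1/\Delta_\gamma,\Delta_\gamma)$. Mark one such child at each split, and let $m(S)$ count the marked nodes on the path to $S$, including $S$. With $\lambda=(1-4\gamma^2)^{-1/2}$, every greedy tree satisfies*
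$$\sum_{\text{leaves }S}\lambda^{m(S)}\sqrt{uv}\le\frac12.$$

*Proof.* Let $q_-<q<q_+$ be the rates in the reference split, and let $\ell$ be the affine function agreeing with $G$ at $q_-$ and $q_+$. Then $g(q)=G(q)-\ell(q)$.

Suppose every child of the greedy split had bias inside $(1/\Delta_\gamma,\Delta_\gamma)$. Their rates $q_j$ would lie in $(q_-,q_+)$, where $G>\ell$ by strict concavity. The score would satisfy
$$F<wG(q)-\sum_jw_j\,\ell(q_j)=w\,g(q),$$
contradicting Lemma 1.

Every child has $\sqrt{a_jb_j}\le(a_j+b_j)/2$. Since $\lambda=(\Delta_\gamma^{1/2}+\Delta_\gamma^{-1/2})/2$, the marked child has the stronger bound $\lambda\sqrt{a_jb_j}\le(a_j+b_j)/2$. Summing gives
$$\sum_j\lambda^{\mathbf 1\{j\text{ is marked}\}}\sqrt{a_jb_j}\le1.$$
So a split never increases the sum in the statement, which is at most $1/2$ at the root. ∎

*Proof of Theorem 4.* **Lower bound.** Use the instance from Theorem 3, with $d$ given by (7). By Lemma 2 and (8), every greedy tree with at most $\frac\delta{1+\delta}(K-1)^{d-1}$ splits has error at least $(1+\delta)\varepsilon$. Letting $\varepsilon\to0$ and then $\delta\to0$ gives the claim.

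**Upper bound.** Fix $\delta\in(0,1)$, and put
$$d=d^*\big((1-\delta)\varepsilon\big),\qquad M=\left\lceil\frac{2\ln(1/\varepsilon)}{\ln\lambda}\right\rceil.$$
Theorem 3 and (3) give $\ln(1/\varepsilon)=o(d)$, so $M=o(d)$. In particular, $M\le d$ for small $\varepsilon$.

A node is determined by the positions of the marked steps on its path and by a choice among at most $K-1$ children at each other step. The number of nodes with depth below $d$ and at most $M$ marks is therefore at most
$$\sum_{n<d}\sum_{i\le M}\binom ni(K-1)^{n-i}\ \le\ d\,(K-1)^d\left(\frac{ed}M\right)^M=:B.$$
By Lemma 3, there is a constant $c_1>0$ with $g(q)\ge c_1\min(q,1-q)^r$ for all $q$. Set
$$t=\left\lceil\frac{G_{\max}\,B}{c_1\,\varepsilon^{2r+2}}\right\rceil.$$

Run TopDown for $t$ splits. If it stops earlier, its error is zero. Otherwise, the scores sum to at most $G_{\max}$, so some split has score at most $G_{\max}/t$. Let $T$ be the tree just before that split. Since TopDown chooses the highest score, Lemma 1 gives
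$$w\,g(q)\le G_{\max}/t\qquad\text{at every leaf of }T.\tag{11}$$
We bound the error of four groups of leaves.

1. **Depth at least $d$.** Truncate $T$ at depth $d$ and complete it greedily to that depth. The resulting tree has error at most $(1-\delta)\varepsilon$, and its leaves include all depth-$d$ nodes of $T$. The leaves in this group refine those nodes, so they contribute at most $(1-\delta)\varepsilon$.
2. **More than $M$ marks.** Since $\min(u,v)\le\sqrt{uv}$, Lemma 4 bounds their contribution by $\lambda^{-M}\le\varepsilon^2$.
3. **$\min(q,1-q)\le\varepsilon^2$.** These contribute at most $\varepsilon^2$.
4. **All remaining leaves.** There are at most $B$ of them. By (11), each has mass at most $G_{\max}/(c_1t\varepsilon^{2r})$, so together they contribute at most $\varepsilon^2$.

Thus $\mathrm{err}(T)\le(1-\delta)\varepsilon+3\varepsilon^2\le\varepsilon$ for small $\varepsilon$, and later splits cannot increase it.

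Finally, $M=o(d)$ implies $M\ln(ed/M)=o(d)$. Therefore
$$\ln t^*(\varepsilon)\le\ln t=d\ln(K-1)+o(d),\qquad d\sim(1-\delta)^{1-r}\Lambda(\varepsilon).$$
Letting $\varepsilon\to0$ and then $\delta\to0$ completes the proof. ∎
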